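# Subsequences and Sizes of Gap Facets of the Cut Polytope

Claude

*Autonomous unpublished manuscript*

Laurent and Poljak conjectured that a gap inequality can define a facet of the cut polytope only if its gap is 1. We study how far this is from the truth, for sequences of at least three positive, relatively prime integers. For every $\gamma\ge1$, we characterize the proper subsequences of the facet defining sequences with gap $\gamma$. As $\gamma\to\infty$, the least length of a facet defining sequence with gap $\gamma$ is $\Theta(\log\gamma/\log\log\gamma)$, and the least possible value of its largest entry is $\gamma(\log\gamma)^{\Theta(1)}$. We also show that the root pattern conditions proposed by Laurent and Poljak as a characterization of facets are not sufficient.

## 1. Introduction

Let $b\in\mathbb Z^n$. Write $b(S):=\sum_{i\in S}b_i$, let $\sigma(b)$ be the sum of all entries, and call
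$$\gamma(b):=\min\{|b^Ty| : y\in\{\pm1\}^n\}$$
the *gap* of $b$. Laurent and Poljak [9] introduced the *gap inequality*
$$\sum_{i<j}b_ib_jx_{ij}\le\frac{\sigma(b)^2-\gamma(b)^2}{4},\tag{1.1}$$
which is valid for the cut polytope $\mathrm{CUT}_n$. After switching signs, deleting zeros and scaling, the entries may be taken positive with g.c.d. 1. We call such a $b$ a *facet sequence* if $n\ge3$ and (1.1) defines a facet.

Conjecture 1.4 of [9] says that every facet sequence has gap 1. It is proved there for sequences with two values, and for sequences with three pairwise coprime values, two of which are consecutive. The method is to find a few entries satisfying a Bezout identity and to use them to modify a root. Galli, Kaparis and Letchford [5] showed that, unless NP = co-NP, the inequalities with gap 1 do not imply all gap inequalities, and some non-redundant gap inequalities have exponentially large coefficients. These results are conditional, and concern redundancy among gap inequalities rather than facets of $\mathrm{CUT}_n$.

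Our first theorem determines exactly what can be deduced about the gap of a facet sequence from some of its entries. Let $c$ be a sequence indexed by a finite set $C$. A set $S\subseteq C$ is *$\gamma$-isolated* if no $S'\subseteq C$ satisfies
$$c(S)-\gamma<c(S')<c(S).$$
A family of subsets of $C$ is *full* if no non-zero multilinear polynomial of degree at most 2 vanishes on all their incidence vectors.

**Theorem 1.2.** *Let $\gamma\ge1$ be an integer. A sequence $c$ of positive integers is a proper subsequence of a facet sequence with gap $\gamma$ iff its $\gamma$-isolated sets form a full family. In that case, the added entries can be chosen larger than any prescribed bound.*

Taking $c=(\gamma)$ shows that every positive gap occurs, so the conjecture fails. Let $n(\gamma)$ be the least length of a facet sequence with gap $\gamma$. Let $M(\gamma)$ be the least possible value of the largest entry of a facet sequence with gap $\gamma$.

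**Theorem 1.3.** *As $\gamma\to\infty$,*
$$n(\gamma)=\Theta\Big(\frac{\log\gamma}{\log\log\gamma}\Big)\qquad\text{and}\qquad(1-o(1))\frac{\gamma\log\gamma}{\log\log\gamma}\le M(\gamma)=O(\gamma\log^{14}\gamma).$$
*For prime $\gamma$, the exponent 14 can be replaced by 7.*

Proposition 3.1 of [9] bounds the gap of any sequence by its largest absolute entry $M$. For facets, the conjecture would have replaced $M$ by 1. Theorem 1.3 shows that the true saving is a factor $(\log M)^{\Theta(1)}$. We do not determine the exponent.

Our construction also contradicts the sufficiency part of the facet characterization in [9].

**Theorem 1.4.** *There is a positive sequence with gap 1 that satisfies both conditions of* [9, Theorem 4.4]*, but whose gap inequality does not define a facet.*

Section 2 restates the facet property in terms of quadratic functions, and Section 3 gives a sufficient condition for it. Theorems 1.2, 1.3 and 1.4 are proved in Sections 4, 5 and 6, respectively.

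## 2. Preliminaries

**Quadratic functions.** A function on $\{\pm1\}^n$ or $\{0,1\}^n$ is *quadratic* if it is given by a polynomial of degree at most 2. Its coefficients are those of its unique multilinear expression. The substitution $y_i=2z_i-1$ identifies the two settings.

A vector $y\in\{\pm1\}^n$ determines the cut $x_{ij}=(1-y_iy_j)/2$, at which (1.1) has slack $((b^Ty)^2-\gamma^2)/4$, where $\gamma=\gamma(b)$. Hence the *roots*, i.e. the cuts with slack zero, are given by
$$Y:=\{y\in\{\pm1\}^n: b^Ty=\gamma\}.$$
Affine functions of $x$ correspond to even quadratic functions of $y$, and $\mathrm{CUT}_n$ is full-dimensional. So (1.1) defines a facet iff every even quadratic function vanishing on $Y$ is a scalar multiple of $(b^Ty)^2-\gamma^2$.

**Lemma 2.1.** *Let $b$ be a facet sequence with gap $\gamma$.*

(i) *$Y$ spans $\mathbb R^n$. In particular, $\gamma\ge1$.*

(ii) *Every quadratic function vanishing on $Y$ equals $(b^Ty-\gamma)\ell(y)$ for some affine $\ell$.*

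*Proof.* (i) If a linear form $L$ vanishes on $Y$, then $y_1L(y)$ is a multiple of $(b^Ty)^2-\gamma^2$. It has no term $y_2y_3$, so it is zero. Thus $L=0$.

(ii) Write the function as $q+L$, with $q$ even and $L$ linear. Then $q+L(y)\,b^Ty/\gamma$ is even and vanishes on $Y$, so it is a multiple of $(b^Ty-\gamma)(b^Ty+\gamma)$. It differs from $q+L$ by $L(y)(b^Ty-\gamma)/\gamma$. □

**Moving the gap.** One extra entry moves any gap in a set of subset sums to the centre. This is an instance of the covariance map; see [3]. Let $w$ be a sequence of at least two positive integers with g.c.d. 1, indexed by $W$, and put
$$Z(U):=\{z\in\{0,1\}^W:w^Tz=U\}.$$

**Lemma 2.2.** *Let $T$ and $\gamma\ge1$ be integers with $b_0:=w(W)-2T-\gamma>0$. Suppose that $Z(T)\neq\emptyset$ and that $Z(U)=\emptyset$ for $T<U<T+\gamma$. Then $b:=(b_0,w)$ has gap $\gamma$, and its roots correspond to $Z(T)\cup Z(T+\gamma)$. It is a facet sequence if, in addition:*

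(a) *every quadratic function vanishing on $Z(T)$ equals $(w^Tz-T)\ell(z)$ for some affine $\ell$;*

(b) *every affine function vanishing on $Z(T+\gamma)$ is a multiple of $w^Tz-T-\gamma$.*

*Proof.* Every cut is given by a unique $z\in\{0,1\}^W$ through $y_0=1$ and $y_i=2z_i-1$. Then $b^Ty=2(w^Tz-T)-\gamma$, which gives the gap and the roots. Moreover,
$$(b^Ty)^2-\gamma^2=4(w^Tz-T)(w^Tz-T-\gamma).$$
Even quadratic functions of $y$ correspond to quadratic functions of $z$. If such a function vanishes on all roots, apply (a), and then apply (b) to $\ell$. □

## 3. Facet Conditions

Let $a=(a_1,\dots,a_k)$, $k\ge2$, be positive integers with g.c.d. 1, not necessarily distinct. A *representation* of an integer $U$ is a vector $r\in\mathbb Z_{\ge0}^k$ with $a^Tr=U$.

We call $(a,H,\mu)$, with $H\in\mathbb Z$ and $\mu\in\mathbb Z^k$, a *frame* if $H$ has $k$ linearly independent representations $r\le\mu$. Then $H>0$ and all $\mu_h\ge1$. An integer $U$ is

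- *good* if $U-H$ has a representation $r\le2\mu$;
- *very good* if $U-2H$ has a representation $r\le\mu$.

Very good integers are good. Given a frame, let $G$ be the disjoint union of sets $G_1,\dots,G_k$ with $|G_h|=5\mu_h$, and give each $i\in G_h$ the weight $w_i:=a_h$.

**Lemma 3.1.** *Take $W=G$.*

(i) *If $U$ is good, then $Z(U)\ne\emptyset$, and every affine function vanishing on $Z(U)$ is a multiple of $w^Tz-U$.*

(ii) *If $U$ is very good and a quadratic function $q$ vanishes on $Z(U)$, then there is $\lambda\in\mathbb R^G$ such that the coefficient $q_{ij}$ of $z_iz_j$ equals $w_i\lambda_j+w_j\lambda_i$ for all $i\ne j$.*

*Proof.* Call $X\subseteq G$ *ample* if $|X\cap G_h|=\mu_h+1$ for all $h$. We claim that the incidence vectors of the subsets of weight $H$ of an ample set $X$ span $\mathbb R^X$.

Let a linear form vanish on these vectors. For each $h$, one of the $k$ given representations has $0<r_h<|X\cap G_h|$. Exchanging two elements shows that the coefficients of the form are constant on $X\cap G_h$. As the representations span $\mathbb R^k$, the form is zero. This proves the claim. Consequently, the differences of these incidence vectors span
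$$K_X:=\{u\in\mathbb R^X:w^Tu=0\}.$$

(i) The complement of an ample set $X$ contains a set of weight $U-H$. Adding to it the subsets of $X$ of weight $H$ shows that $Z(U)\neq\emptyset$, and that the linear part of the function vanishes on $K_X$. Any two elements lie in a common ample set, so this linear part is proportional to $w$.

(ii) Let $i,i',j,j'\in G$ be distinct. Choose disjoint ample sets $X\ni i,i'$ and $X'\ni j,j'$. There remain $3\mu_h-2\ge\mu_h$ elements of each $G_h$, so there is a set $R$ of weight $U-2H$ disjoint from $X\cup X'$. If $A,A'\subseteq X$ and $B,B'\subseteq X'$ have weight $H$, then
$$q(R\cup A\cup B)-q(R\cup A'\cup B)-q(R\cup A\cup B')+q(R\cup A'\cup B')=0.$$
Hence the bilinear form given by the coefficients of $q$ between $X$ and $X'$ vanishes on $K_X\times K_{X'}$. Evaluate it at $e_i/w_i-e_{i'}/w_{i'}$ and $e_j/w_j-e_{j'}/w_{j'}$, where the $e_i$ are unit vectors. With $p_{ij}:=q_{ij}/(w_iw_j)$, we get
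$$p_{ij}+p_{i'j'}=p_{ij'}+p_{i'j}.$$
Therefore $t_i:=(p_{ij}+p_{il}-p_{jl})/2$ does not depend on the choice of distinct $j,l\ne i$, and $p_{ij}=t_i+t_j$. Take $\lambda_i:=w_it_i$. □

Now let $c$ be a positive integer sequence indexed by a possibly empty set $C$ disjoint from $G$. Put $W:=C\cup G$ and $w_i:=c_i$ for $i\in C$. We write $z_C$ for the restriction of $z$ to $C$.

**Lemma 3.2.** *Let $U$ be an integer and $\mathcal S$ a non-empty family of subsets of $C$.*

(i) *Suppose that $U-c(S)$ is good for all $S\in\mathcal S$. Then every affine function vanishing on $Z(U)$ has the form $\alpha(w^Tz-U)+\ell(z_C)$, where $\ell$ is affine and vanishes on $\mathcal S$.*

(ii) *Suppose that $\mathcal S$ is full and $U-c(S)$ is very good for all $S\in\mathcal S$. Then every quadratic function $q$ vanishing on $Z(U)$ is the product of $w^Tz-U$ and an affine function.*

*Proof.* In both cases, each $S\in\mathcal S$ extends to a member of $Z(U)$. Part (i) follows by fixing one such $S$ and applying Lemma 3.1(i).

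For (ii), fix one $S\in\mathcal S$ and apply Lemma 3.1(ii). After subtracting $(w^Tz-U)\sum_{j\in G}\lambda_jz_j$, we may assume that
$$q=q_0(z_C)+\sum_{j\in G}z_j\ell_j(z_C),$$
with every $\ell_j$ affine. By Lemma 3.1(i), the functions $\ell_j/w_j$ agree at each $S\in\mathcal S$. Since $\mathcal S$ is full, they are all the same function $\ell$. Now $q-(w^Tz-U)\ell(z_C)$ is a quadratic function of $z_C$ alone. It vanishes on $\mathcal S$, so it is zero. □

Lemmas 2.2 and 3.2 give the following criterion.

**Proposition 3.3.** *Let $T$ and $\gamma\ge1$ be integers with $b_0:=w(W)-2T-\gamma>0$, and let $\mathcal S,\mathcal S'$ be full families of subsets of $C$. Suppose that:*

(i) *$T-c(S)$ is very good for all $S\in\mathcal S$;*

(ii) *$T+\gamma-c(S)$ is good for all $S\in\mathcal S'$;*

(iii) *no subset of $W$ has weight strictly between $T$ and $T+\gamma$.*

*Then $(b_0,w)$ is a facet sequence with gap $\gamma$.*

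## 4. Subsequences of Facet Sequences

We first show that very good integers and integers without a representation can be interleaved in any prescribed way. The generators below, and the description of their representations, are classical in the theory of numerical semigroups; cf. [4].

**Lemma 4.1.** *Let $F\subseteq I$ be finite sets of integers and let $B>0$. There are a frame with distinct values $a_h>B$ and an integer $T>0$ such that $T+f$ is very good for $f\in F$ and has no representation for $f\in I\setminus F$. These properties persist when $\mu$ is increased.*

*Proof.* Enlarging $I$, assume that $I=\{-D,\dots,D\}$ and that $E:=I\setminus F$ is non-empty. Put $e:=5|E|$ and $k:=2e+1$. Let $(g_h,\varepsilon_h)$, $h<k$, list each element of $E\times\{\pm1\}$ five times.

Choose distinct primes $q_1,\dots,q_{k-1}>\max(B,4k(2D+1))$. By the Chinese remainder theorem, there is an integer $q_k>1$ such that
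$$H:=q_1\cdots q_k\quad\text{and}\quad a_h:=H/q_h$$
satisfy $a_h\equiv\varepsilon_h\pmod{q_h}$ for all $h<k$. The $q_h$ are pairwise coprime, so the $a_h$ are distinct and have g.c.d. 1. They exceed $B$. The vectors $q_he_h$ are $k$ independent representations of $H$.

For an integer $U$, define $r_h(U)\in\{0,\dots,q_h-1\}$ by $a_hr_h(U)\equiv U\pmod{q_h}$, and put
$$\eta(U):=\sum_{h=1}^k\frac{r_h(U)}{q_h}.$$
The function $\eta$ has period $H$, and $U\equiv H\eta(U)\pmod H$. Every representation $r$ of $U$ satisfies $r_h\equiv r_h(U)\pmod{q_h}$. Hence
$$U\text{ has a representation}\iff U/H\ge\eta(U).\tag{4.2}$$

Choose $T$ with $T\equiv-g_h-\varepsilon_h\pmod{q_h}$ for $h<k$, and with $e+\frac72\le T/H<e+\frac92$. For $f\in I$ and $h<k$,
$$r_h(T+f)\equiv\varepsilon_h(f-g_h)-1\pmod{q_h}.$$
Thus $r_h(T+f)/q_h$ is within $1/(4k)$ of 1 if $\varepsilon_h(f-g_h)\le0$, and within $1/(4k)$ of 0 otherwise. The first case occurs for $e$ indices if $f\in F$, and for $e+5$ indices if $f\in E$. The term with $h=k$ lies in $[0,1)$. So
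$$\eta(T+f)<e+\tfrac54\quad(f\in F),\qquad\eta(T+f)>e+\tfrac{19}4\quad(f\in E).$$
Since $D/H<1/4$, we also have $e+\frac{13}4<(T+f)/H<e+\frac{19}4$.

By (4.2), $T+f-2H$ has a representation for $f\in F$, while $T+f$ has none for $f\in E$. Any sufficiently large $\mu$ completes the frame. □

*Proof of Theorem 1.2. Necessity.* Let $c$ be the restriction to $C$ of a facet sequence $b$ with gap $\gamma$, and let $j\notin C$ be a further index.

For $y\in Y$, the set $S:=\{i\in C:y_i=1\}$ is $\gamma$-isolated. Otherwise, replacing $S$ by a set $S'$ with $0<c(S)-c(S')<\gamma$ would give a vector $y'$ with $|b^Ty'|<\gamma$.

Suppose that a non-zero quadratic function $q$ of $y_C$ vanishes on all $\gamma$-isolated sets. Then it vanishes on $Y$. Put $t:=\sum_{i\ne j}b_iy_i-\gamma$. By Lemma 2.1(ii),
$$q=(t+b_jy_j)(\ell+\lambda y_j),$$
where $\ell$ is affine and does not involve $y_j$. As $q$ does not depend on $y_j$, we have $b_j\ell+\lambda t=0$. Hence $q=(\lambda/b_j)(b_j^2-t^2)$, with $\lambda\neq0$.

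The empty set is $\gamma$-isolated, so $q(-1,\dots,-1)=0$. This gives $b_j=\gamma+\sum_{i\ne j}b_i$. But then $Y$ has only one element, contrary to Lemma 2.1(i).

*Sufficiency.* Let $\mathcal S'$ be the family of $\gamma$-isolated sets and $\mathcal S$ the family of their complements. Both are full. For $S\in\mathcal S$, no subset of $C$ has weight strictly between $c(S)$ and $c(S)+\gamma$. Apply Lemma 4.1 with
$$F:=\{-c(S):S\in\mathcal S\}\cup\{\gamma-c(S):S\in\mathcal S'\},\qquad I:=\{-c(C),\dots,\gamma\},$$
and with the prescribed bound $B$. Increase $\mu$ until $b_0>B$. Conditions (i) and (ii) of Proposition 3.3 hold.

Suppose that a subset of $W$ has weight $T+g$ with $0<g<\gamma$, and let $A$ be its intersection with $C$. Then $T+g-c(A)$ has a representation and $g-c(A)\in I$, so $g-c(A)\in F$. Hence either $c(A)=c(S)+g$ with $S\in\mathcal S$, or $c(A)=c(S)-(\gamma-g)$ with $S\in\mathcal S'$. Both are impossible. Thus (iii) holds as well. □

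**Corollary 4.3.** *If $a_1<\dots<a_k$ are the distinct values of a facet sequence with gap $\gamma$, then $a_1\ge\gamma$ and $a_{h+1}-a_h\ge\gamma$ for all $h<k$. For all $\gamma,l\ge1$, some facet sequence with gap $\gamma$ has $\gamma,2\gamma,\dots,l\gamma$ as its $l$ smallest values.*

*Proof.* If $|C|\le2$, every function on the subsets of $C$ is quadratic, so a full family contains every subset. Applying Theorem 1.2 to one or two entries gives the inequalities. For $c=(\gamma,2\gamma,\dots,l\gamma)$, every subset is $\gamma$-isolated. □

In particular, a facet sequence containing two consecutive integers has gap 1. This extends [9, Proposition 5.4] to any number of values, with no further coprimality assumption. The analogous statement for a Bezout identity with three terms is false.

**Example 4.4.** Let $\gamma\ge2$ and $c=(\gamma,2\gamma,3\gamma+1)$, so that $c_3-c_2-c_1=1$. Every subset except $\{3\}$ is $\gamma$-isolated. These seven sets form a full family, since the alternating sum of a quadratic function over $\{0,1\}^3$ is zero. So $c$ occurs in a facet sequence with gap $\gamma$.

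## 5. The Size of Facet Sequences

### 5.1. Lower bounds

Determinant estimates were used for facets of the hypermetric cone by Avis and Grishukhin [2]. The ordering argument in part (ii) below adapts that of Lambert [8].

**Proposition 5.1.** *Let $b$ be a facet sequence with length $n$, gap $\gamma$ and largest entry $M$, and put $R:=M/\gamma$. Then* (i) $\gamma\le n^{n/2}$ *and* (ii) $\gamma\le M\le(3R)^R$.

*Proof.* (i) By Lemma 2.1, there is a non-singular $n\times n$ matrix $A$ with rows in $Y$. All entries of $Ab$ equal $\gamma$, so $\gamma$ divides all entries of $(\det A)b$. Hence $\gamma$ divides $\det A$, and Hadamard's inequality applies.

(ii) Let $a=(a_1,\dots,a_k)$ list the distinct values. By Corollary 4.3, $1\le k\le R$. We may assume $k\ge2$, since otherwise $M=1$.

Let $y,y'\in Y$, and let $\Delta$ be the set on which they differ. The numbers $b_iy_i$, $i\in\Delta$, have sum zero. No subsum lies in $(0,\gamma)$, since changing the corresponding signs of $y$ would contradict the definition of the gap. Taking complements in $\Delta$, we see that every non-zero subsum has absolute value at least $\gamma$.

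Partition $\Delta$ into minimal non-empty sets with sum zero, and consider a part $P$ of size $t$. Order its terms by taking a positive one when the current sum is at most 0, and a negative one otherwise. The partial sums $s_0=0,s_1,\dots,s_{t-1}$ lie in $(-M,M]$. By minimality they are distinct, and so they differ pairwise by at least $\gamma$. Hence $t<2R+1\le3R$.

Define $v\in\mathbb Z^k$ by $v_h:=\sum_{i\in P,\,b_i=a_h}y_i$. Then $a^Tv=0$ and $\|v\|_1\le3R$. The differences $y-y'$ span $b^\perp$, and summing coordinates over each value maps $b^\perp$ onto $a^\perp$. Therefore the vectors $v$ obtained from all pairs and all parts span $a^\perp$.

Take $k-1$ independent ones. Their signed maximal minors form a non-zero integer multiple of $a$, because $a$ has g.c.d. 1. Thus $M\le(3R)^{k-1}$. □

Taking logarithms gives both lower bounds of Theorem 1.3.

### 5.2. Small frames

The frames of Lemma 4.1 are too large for the upper bounds, so we construct others.

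A *chain* for an integer $Q$ consists of a vector $v\in\mathbb Z^N$ with $v_1=1$ and a non-singular integer $N\times N$ matrix $P=(p_{ij})$ with $Pv\equiv0\pmod Q$. It has *width* $s$ if each row of $P$ has $\ell_1$-norm at most $s$. Its *size* is $\rho:=\sum_j\max_i|p_{ij}|$. Below, $\varphi$ is Euler's function.

**Proposition 5.2.** *Let $\gamma\ge2$, $J\ge1$ and $s\ge3$ be integers, and let a chain for $Q:=2^J\gamma$ have $N$ terms, width $s$ and size $\rho$. Suppose that*
$$\sum_{i=0}^{2s}(i+2)(2J)^i(2N+1)^{2s-i}\,2^{-J/(i+1)}<\frac{\varphi(\gamma)}{\gamma},\tag{5.3}$$
*or that $\gamma$ is prime and*
$$(2N+2J+1)^{2s}\,(2^{-J}+1/\gamma)<\tfrac12.\tag{5.4}$$
*Then there is a facet sequence with gap $\gamma$, length $n=O(\rho+J+s^2)$ and entries $O(nsQ)$. The implied constants are absolute.*

*Proof. Step 1: choosing residues.* For $\xi\in\mathbb Z/Q\mathbb Z$, consider the list
$$\pm\xi v_j\quad(1\le j\le N),\qquad\pm2^j\gamma\quad(0\le j<J).\tag{5.5}$$
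Its terms are regarded as different even when their residues coincide. Call a sum of at most $2s$ terms, with repetition allowed, *bad* if it is congruent modulo $Q$ to one of $1,\dots,\gamma-1$. We show that some $\xi$ coprime to $\gamma$ has no bad sum.

Choose $\xi$ uniformly. It is coprime to $\gamma$ with probability $\varphi(\gamma)/\gamma$. Fix a sum with exactly $i$ terms of the second kind. Divided by $Q$, it has the form
$$\frac{\xi u}{Q}+\sum_{l=1}^i\varepsilon_l2^{-j_l},\qquad u\in\mathbb Z,\quad\varepsilon_l=\pm1,\quad1\le j_1\le\dots\le j_i\le J.$$
It is bad iff this number lies in $(0,2^{-J})$ modulo 1. The first term is uniformly distributed over the multiples of $1/d$ modulo 1, where $d:=Q/\gcd(u,Q)$. So the sum is bad with probability at most $2^{-J}+1/d$.

Assume that this probability is positive. Then $d$ does not divide $2^J$. If $\gamma$ is prime, it follows that $d\ge\gamma$, and the union bound settles the case (5.4).

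In general, there is an integer $g$ such that the numbers
$$\theta_l:=\frac gd+\sum_{h=1}^l\varepsilon_h2^{-j_h}\qquad(0\le l\le i)$$
satisfy $0<\theta_i<2^{-J}$. No $\theta_l$ is zero, since otherwise $\theta_i$ would be a multiple of $2^{-J}$. With $j_0:=0$ and $j_{i+1}:=J$, we therefore have
$$\frac1{d\,2^{j_l}}\le|\theta_l|\le\theta_i+(i-l)2^{-j_{l+1}}\le(i+1)2^{-j_{l+1}}\qquad(0\le l\le i).$$
Multiplying these inequalities gives $2^J\le((i+1)d)^{i+1}$. The sum is thus bad with probability at most $(i+2)2^{-J/(i+1)}$. There are at most $(2J)^i(2N+1)^{2s-i}$ such sums, so the union bound settles the case (5.3).

*Step 2: the frame.* Fix $\xi$ as in Step 1. Put $L:=2s+1$ and $H:=s(L+1)Q$. The values of the frame are $Q$ and, for each term $\tau$ of (5.5), the integer $a(\tau)\in[LQ,(L+1)Q)$ congruent to $\tau$. A common divisor of these values divides $\gamma$ and $\xi$, so their g.c.d. is 1.

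Any collection of at most $s$ terms with sum $0$ modulo $Q$ gives a representation of $H$, by adding copies of $Q$. We use the following collections:

1. the empty collection;
2. the pairs $\{\tau,-\tau\}$;
3. for each row $i$ of $P$, the collection with $|p_{ij}|$ copies of $\operatorname{sign}(p_{ij})\,\xi v_j$ for every $j$;
4. $\{2^j\gamma,2^j\gamma,-2^{j+1}\gamma\}$ for $0\le j\le J-2$, and $\{2^{J-1}\gamma,2^{J-1}\gamma\}$.

Suppose that a linear form vanishes on all these representations. By item 1, its coefficient at $Q$ is zero. By item 2, its coefficients at $\tau$ and $-\tau$ are opposite. They vanish for the first kind of term because $P$ is non-singular, and for the second kind by item 4 and descending induction on $j$. So the representations span.

We thus obtain a frame by letting $\mu$ equal $H/Q$ at $Q$, $\max_i|p_{ij}|$ at $\pm\xi v_j$, and 2 at $\pm2^j\gamma$.

*Step 3: the facet.* Apply Proposition 3.3 with $C=\emptyset$, $\mathcal S=\mathcal S'=\{\emptyset\}$ and $T:=2H$. As $w(G)\ge5H$, we have $b_0\ge H-\gamma>0$. The integer $T$ is very good, and $T+\gamma$ is good because
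$$H+\gamma=a(\gamma)+(H/Q-L)Q.$$
Since $(2s+1)LQ=T+Q$, a set of weight less than $T+\gamma$ has at most $2s$ elements of weight other than $Q$. Condition (iii) therefore follows from Step 1.

The resulting sequence has length $n=1+5(H/Q+2\rho+4J)$, and its entries are at most $w(G)\le n(L+1)Q$. □

*Proof of the upper bounds in Theorem 1.3.* Let $\gamma$ be large and put $\Lambda:=\log_2\gamma$.

*The largest entry.* The binary expansion of $Q$ gives integers $1=v_1,\dots,v_{N+1}=Q$, with $N\le2\log_2Q$, in which each term after the first is a sum of two earlier, possibly equal, terms. Use these $N$ relations as the rows of $P$, omitting the term $v_{N+1}$.

The first $N-1$ rows force any vector in the kernel of $P$ to have the form $\alpha v$, and the last row gives $\alpha Q=0$. So this is a chain of width 3 and size at most $2N$.

Take $J:=\lceil13\log_2\Lambda\rceil$. Since $6-i-13/(i+1)\le-1/4$ for $i=0,\dots,6$, the left side of (5.3) is $O(J^6\Lambda^{-1/4})$. The right side is $\Omega(1/\log\log\gamma)$ by [6, Theorem 328]. Proposition 5.2 gives length $O(\Lambda)$ and entries $O(\gamma\Lambda^{14})$.

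For prime $\gamma$, let $2^J$ be the least power of two exceeding $4(7\Lambda)^6$. Then $2N+2J+1\le7\Lambda$, so (5.4) holds. The entries are now $O(\gamma\Lambda^7)$.

*The length.* We use Hadamard matrices to obtain large numbers from small systems, an idea familiar from the work of Håstad [7] and of Alon and Vu [1] on threshold weights.

Take $J:=\lceil\Lambda^{3/4}\rceil$ and a power of two $m\in[\Lambda^{1/3},2\Lambda^{1/3})$. Let $D$ be the least multiple of $m$ with $m^D>Q$, so that $D=O(\Lambda/\log\Lambda)$. Let $A$ be a block diagonal $D\times D$ matrix whose blocks are Hadamard matrices of order $m$. Then $A^TA=mI$. Put
$$u_j:=\lfloor Q/m^{D-j}\rfloor\quad(0\le j\le D),\qquad d_j:=u_j-mu_{j-1}\in\{0,\dots,m-1\}\quad(1\le j\le D).$$
Set $u:=(u_0,\dots,u_{D-1})$, $t:=Au$ and $v:=(1,u,t)$. The $N=2D+1$ entries of $v$ satisfy the $N$ relations
$$u_0=0,\qquad t-Au=0,\qquad A^Tt+v_1(d_1,\dots,d_D)-(u_1,\dots,u_D)=0.$$
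Use them as the rows of $P$, omitting the term $u_D=Q$.

If a vector in the kernel of $P$ has first entry $\alpha$, then by induction its entry in position $u_j$ is $\alpha u_j$. The last row gives $\alpha Q=0$, so the vector is zero. We have a chain of width $2m$ and size at most $2D+m$.

The left side of (5.3) is at most
$$(4m+2)^2(2N+2J+1)^{4m}\,2^{-J/(4m+1)}=2^{-\Omega(\Lambda^{5/12})},$$
so (5.3) holds. Proposition 5.2 gives length $O(D+J+m^2)=O(\Lambda/\log\Lambda)$. □

## 6. Root Patterns

Partition the indices of $b$ into classes $V_h$ of equal entries. A *block* is the set of pairs inside one class, or between two given classes. Theorem 4.4 of [9] asserts that (1.1) defines a facet iff:

(i) the matrix recording, for each root pattern, the number of cut edges in each non-empty block has full column rank;

(ii) for each non-empty block, the restrictions of the roots to that block span its coordinate space.

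Condition (i) says that no non-zero linear form $\sum v_{ij}x_{ij}$ vanishing on all roots has coefficients constant on each block. Condition (ii) says that no such form is supported on a single block.

*Proof of Theorem 1.4.* Take $C=\{1,2\}$, $c=(2,2)$ and $\gamma=1$. Apply Lemma 4.1 with
$$I=\{-4,\dots,1\},\qquad F=I\setminus\{-1\},\qquad B=2,$$
and increase $\mu$ until $b_0$ exceeds all other entries. By Lemma 2.2, $b=(b_0,w)$ has gap 1.

The integer $T-c(S)$ is very good for every $S\subseteq C$. The integer $T+1-c(S)$ is very good for $S=\emptyset$ and $S=C$, and has no representation when $|S|=1$. In particular, $z_1=z_2$ on $Z(T+1)$.

Apply Lemma 3.2(ii) at $T$, and then Lemma 3.2(i) at $T+1$ with $\mathcal S=\{\emptyset,C\}$. It follows that the quadratic functions vanishing on all roots are exactly the linear combinations of
$$q_1=(w^Tz-T)(w^Tz-T-1)\qquad\text{and}\qquad q_2=(w^Tz-T)(z_1-z_2).$$
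We have $q_2\neq0$ and $q_2(0)=0\ne q_1(0)$. So these two functions are independent, and (1.1) does not define a facet.

Now let a non-zero form $\sum v_{ij}x_{ij}$ vanish on all roots. As a function of $z$ it vanishes at 0, so it equals $\beta q_2$ with $\beta\ne0$. Its coefficient of $z_iz_j$ is $-2v_{ij}$. Therefore
$$v_{1j}=-v_{2j}=-\beta w_j/2\ne0\qquad\text{for all }j\in G.$$
The indices 1 and 2 belong to the same class, so $v$ is not constant on blocks. The set $G$ contains at least two other classes, so $v$ is not supported on one block. Hence (i) and (ii) both hold. □

The step that fails in [9] precedes equation (4.7) there. The quantities $c_{hh'}$ need not be constant on a block that shares a class with the block being held fixed. The necessity of (i) and (ii) is unaffected, as are the results of [9, Section 5], which use only necessary conditions.
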